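# Tight Network Conditions for Resilient Consensus Against Mobile Adversaries in Garay's Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real-valued consensus in synchronous directed networks where up to $f$ agents are attacked in each round and a released agent knows that it was attacked (Garay's model). Wang, Ishii, Bonnet and Défago proved that $(4f+1,2f+1)$-robustness suffices against malicious agents in this model. We show that $(\lceil 3f/2\rceil+1,\lfloor 3f/2\rfloor)$-robustness suffices, even against Byzantine agents. More precisely, deterministic resilient consensus is possible on every $(r,s)$-robust graph if and only if $r\ge 3f/2+1$ and $r+s\ge 3f+1$. On an undirected graph, it is possible if and only if the minimum degree is at least $3f$ and the connectivity is at least $2f+1$. One protocol attains these bounds without knowing the size or global topology of the network. Unlike algorithms that exchange a single value, it relays message histories and has exponential communication and computation costs.

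**Index Terms:** Multi-agent systems, resilient consensus, mobile adversaries, graph robustness.

## 1 Introduction

A networked system that operates for a long time may see each of its components compromised and later restored. For such systems, it is natural to bound the number of agents under attack at one time, rather than the number ever attacked. This paper asks which networks support consensus under such a bound.

For static attacks, the answer for mean subsequence reduced (MSR) algorithms is well understood. These algorithms discard extreme values and average the rest. They tolerate $f$ malicious agents, which must send the same data to all neighbors, exactly on $(f+1,f+1)$-robust graphs [2]. Relaying messages can weaken this requirement [10]. For unrestricted protocols, exact binary consensus on undirected graphs is also characterized. Byzantine agents, which may send different data to different neighbors, require $n\ge3f+1$ and connectivity $2f+1$ [8]. Malicious agents require degree $2f$ and connectivity $\lfloor3f/2\rfloor+1$ [9].

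We consider the mobile model of Garay [3], called M2 in [1]. On complete graphs, Bonomi et al. [4] solved approximate Byzantine consensus in this model with $n\ge4f+1$ agents. Tseng [5] lowered this to $\lceil7f/2\rceil+1$ and asked whether that number is optimal for general algorithms. Exact agreement on non-complete graphs under mobile faults is studied in [6], [7].

The closest work is by Wang, Ishii, Bonnet and Défago [1], who treat mobile malicious agents on directed graphs. For M2, their Protocol 2 succeeds when every agent has at least $3f+1+n/2$ neighbors [1, Theorem 4.1]. Their Protocol 2A succeeds on $(4f+1,2f+1)$-robust graphs [1, Theorem 6.1].

We obtain three results for deterministic protocols under M2, each for both malicious and Byzantine agents. As in [1], an agent must hold a safe value again after one round of recovery.

1. Our main result, Theorem 6.1, determines all pairs $(r,s)$ for which $(r,s)$-robustness guarantees that resilient consensus is possible. They are those with $r\ge3f/2+1$ and $r+s\ge3f+1$.
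2. In-degree $3f$ and connectivity $2f+1$ are together sufficient, and for undirected graphs they are necessary. In particular, $3f+1$ agents suffice on complete graphs, which answers the question in [5].
3. When recovering agents may be present in the initial round, we give a necessary and sufficient condition for every directed graph. Our protocol succeeds whenever any protocol does.

These gains come from a new protocol that is not of MSR type and has exponential cost. We make no new claim about Protocol 2A itself, or about the models M1 and M3 of [1].

Several ingredients are borrowed. Relaying complete histories is the classical technique of exponential information gathering [11]. Treating a recovery as evidence of an earlier fault follows the confessions of [5]. Averaging the endpoints of intersecting intervals is a standard device in approximate agreement; see [5], [12]. Our impossibility proofs use indistinguishable executions in the manner of [13], and three fault sets also appear in the static condition of [14]. The counting in Lemma 5.1 is related to isoperimetric bounds for search games [15], [16].

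Section 2 states the problem and Section 3 presents the protocol. Section 4 derives the general condition, which is applied to connectivity in Section 5 and to robustness in Section 6. Section 7 concludes.

## 2 Problem Formulation

### 2.1 General Notions

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph without loops, with $\mathcal V=\{1,\dots,n\}$ and $n\ge2$. The neighbors of node $i$ are the nodes that can send to it. They form the set $\mathcal N_i$, and we write $d_i=|\mathcal N_i|$ and $\mathcal N_i^+=\mathcal N_i\cup\{i\}$. For $S\subseteq\mathcal V$, let
$$\mathcal N^+(S)=\bigcup_{i\in S}\mathcal N_i^+,\qquad \partial S=\mathcal N^+(S)\setminus S .$$

The graph is *$\kappa$-connected* if $n>\kappa$ and it remains strongly connected after the deletion of any set of fewer than $\kappa$ nodes. In that case, every nonempty $S$ satisfies $\mathcal N^+(S)=\mathcal V$ or $|\partial S|\ge\kappa$.

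**Definition 2.1 (Robust graphs [2]).** Let $r,s\ge1$ be integers. Call a node of a set *exposed* if it has at least $r$ neighbors outside that set. The graph is *$(r,s)$-robust* if, for any two disjoint nonempty sets, either one of them consists entirely of exposed nodes, or together they contain at least $s$ exposed nodes. We abbreviate $(r,1)$-robust to *$r$-robust*.

### 2.2 Mobile Adversaries and Resilient Consensus

Fix an integer $f\ge1$. Each round $k=0,1,\dots$ consists of a send, a collect and an update step. Receivers know the sender of each message. Agent $i$ holds a real value $x_i(k)$ at the start of round $k$.

In the $f$-total M2 model, the adversary occupies an arbitrary set $A(k)$ with $|A(k)|\le f$ during round $k$. Agents in $A(k-1)\setminus A(k)$ are *cured*, and a flag tells them so. The *regular* agents form the set
$$R(k)=\mathcal V\setminus\bigl(A(k-1)\cup A(k)\bigr).$$
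This is the classification used in [1, Section 6].

The adversary may overwrite the entire memory of an occupied agent. Only its program survives, which contains $f$, its label and its neighbors' labels. An occupied agent may send anything or stay silent. A *malicious* agent must treat all receivers alike, whereas a *Byzantine* agent need not.

All other agents follow a deterministic protocol. They broadcast a message, or nothing, as a function of their memory and flag, and then update their memory using the messages received. The initial memory of an agent outside $A(-1)$ is determined by its initial value. Our impossibility results hold even if the agents are given $\mathcal G$ and the round number.

We allow $A(-1)\ne\emptyset$, so cured agents may be present in round 0, as in the example of [1, Section 6.3]. Among our numbered results, only the necessity of C2 in Theorem 4.1 uses this convention.

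Let $\underline x(k)$ and $\overline x(k)$ be the smallest and largest values of agents in $R(k)$, and put $\Delta(k)=\overline x(k)-\underline x(k)$.

**Definition 2.2 (Resilient consensus).** A protocol reaches resilient consensus if the following hold for all initial values and all adversary behaviors:

1. *Safety:* $x_i(k)\in[\underline x(0),\overline x(0)]$ for all $k\ge0$ and $i\in R(k)$.
2. *Consensus:* $\Delta(k)\to0$ as $k\to\infty$.

Safety alone imposes a degree bound.

**Lemma 2.1.** *If $d_i<3f$ for some $i$, then no protocol satisfies the safety condition, even against malicious agents.*

*Proof:* Partition $\mathcal N_i^+$ into sets $Z,X_0,X_1$ of size at most $f$, with $i\in Z$. For $a\in\{0,1\}$, let $W_a$ be the following execution. All initial values equal $a$. In round 1, the adversary occupies $Z$ and blanks the memories there. In round 2, it occupies $X_a$, whose agents send what they send as regular agents in $W_{1-a}$. There are no other attacks.

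In round 2, the agents of $Z$ are cured with blank memories in both executions, so they also send the same messages in both. Thus $x_i(3)$ is the same in $W_0$ and $W_1$. Since $i\in R(3)$, safety would force it to equal both 0 and 1. $\square$

## 3 Protocol E for the M2 Model

In this section we assume $d_i\ge3f$ for all $i$.

### 3.1 Records and Explanations

The rounds are divided into consecutive phases of prescribed lengths $L_1,L_2,\dots$. The default is $L_p=p$, which requires no knowledge of the network. Within a phase of length $L$, we number the rounds $t=0,\dots,L-1$, and $t=-1$ denotes the preceding round.

A *0-record* is a real number. For $t\ge1$, a *$t$-record* is a family indexed by a finite set of at least $3f+1$ labels, in which each entry is a $(t-1)$-record or the symbol $\bot$. Labels are positive integers, so a forged record may mention agents that do not exist.

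**Protocol E.** Each agent keeps a round counter, initially 0. In round $k$, which is round $t$ of a phase of length $L$, an agent $i\notin A(k)$ acts as follows.

1. *(Send)* A regular agent broadcasts $(k,x_i(k),m_i(t))$, where $m_i(0)$ is its value at the start of the phase. A cured agent is silent and takes $m_i(t)=\bot$.
2. *(Collect)* The agent keeps the received triples that begin with an integer and a real number. If it is cured, it resets its counter and its value to the lower medians of the received counters and values, respectively.
3. *(Update)*
   - (a) It forms the record $m_i(t+1)$ indexed by $\mathcal N_i^+$. Entry $i$ is $m_i(t)$. Entry $j\in\mathcal N_i$ is the $t$-record received from $j$, or $\bot$ if there is none.
   - (b) If $t<L-1$, it keeps its value. If $t=L-1$, it sets $x_i(k+1)=(\ell_i+u_i)/2$, with $\ell_i,u_i$ given by (1) below.
   - (c) It increments its counter.

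To compute $\ell_i$ and $u_i$, the agent lists the attack schedules that could account for its final record.

**Definition 3.1 (Explanation).** Let $F=(F(-1),\dots,F(L-1))$ be a sequence of sets of at most $f$ labels each, with $i\notin F(L-1)$. Set $Y(L-1)=\{i\}$ and $\mu_i(L)=m_i(L)$.

For $t=L-1,\dots,0$ in turn, consider each label $w\notin F(t)$ that indexes an entry in at least one of the records $\mu_j(t+1)$, $j\in Y(t)$. Require that:

- **E1.** All entries with index $w$ in these records coincide. Their common value is denoted by $\mu_w(t)$.
- **E2.** $\mu_w(t)=\bot$ if and only if $w\in F(t-1)$.

Let $Y(t-1)$ consist of those labels $w$ with $\mu_w(t)\neq\bot$. If all requirements hold, $F$ is an *explanation* for agent $i$, with value set
$$\operatorname{val}(F)=\{\mu_w(0):w\in Y(-1)\}.$$

By construction, $Y(t)\cap F(t)=\emptyset$ for all $t$. Every $Y(t)$ is nonempty, because a record has more than $|F(t)\cup F(t-1)|$ indices. Agent $i$ computes
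$$\ell_i=\max_F\,\min\operatorname{val}(F),\qquad u_i=\min_F\,\max\operatorname{val}(F),\tag{1}$$
where $F$ ranges over its explanations. Labels not occurring in $m_i(L)$ play no role, so this is a finite search.

### 3.2 Safety and Contraction

**Proposition 3.1.** *Suppose that $d_i\ge3f$ for all $i$. Against Byzantine agents, Protocol E is well defined. The regular values during a phase and at its end lie in the interval spanned by the regular values at its start.*

*If, in addition, any two explanations for agents outside $A(L-1)$ have intersecting value sets, then the phase reduces $\Delta$ by at least half.*

The proof rests on the following lemma. For two explanations $F_0,F_1$, we write $Y_a$ and $\mu^a$ for the objects belonging to $F_a$.

**Lemma 3.1.** *Let $F_0,F_1$ be explanations in the same phase, possibly for different agents, with disjoint value sets. Then $\mu^0_v(t+1)\ne\mu^1_v(t+1)$ whenever $-1\le t<L$ and $v\in Y_0(t)\cap Y_1(t)$.*

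*Proof:* For $t=-1$, this is the hypothesis. Let $t\ge0$ and suppose that the two records are equal. Their index set contains a label $w\notin F_0(t)\cup F_1(t)\cup F_0(t-1)$. Then $\mu_w^0(t)=\mu^1_w(t)$, and this entry is not $\bot$ by E2 for $F_0$. Hence $w\in Y_0(t-1)\cap Y_1(t-1)$, contradicting the claim for $t-1$. $\square$

*Proof of Proposition 3.1:* A cured agent has at most $f$ adversarial and $f-1$ cured neighbors. It therefore has at least $f+1$ regular neighbors, which supply a strict majority of its received triples. By induction on the rounds, it recovers the correct counter and a value within the range of the regular values. This proves the claim about values before the last update of the phase.

The protocol now has the following property.

**(P)** If $w\notin A(t)$, then entry $w$ of $m_v(t+1)$ equals $m_w(t)$ for every $v\notin A(t)$ with $w\in\mathcal N_v^+$. Moreover, $m_w(t)=\bot$ if and only if $w\in A(t-1)$.

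Let $[\underline x,\overline x]$ be the range of the regular values at the start of the phase, and let $i\notin A(L-1)$. By (P) and backward induction, the true schedule $F=A$ is an explanation for $i$, with $\mu=m$. Its value set consists of starting values of regular agents. Therefore (1) is well defined, $\ell_i\ge\underline x$ and $u_i\le\overline x$.

Two explanations for $i$ share the record $m_i(L)$, so their value sets intersect by Lemma 3.1. This gives $\ell_i\le u_i$, and the new value lies in $[\underline x,\overline x]$.

Under the additional hypothesis, $\ell_i\le u_j$ for all $i,j\notin A(L-1)$. With $c=\max_i\ell_i$, we obtain $\underline x\le\ell_i\le c\le u_i\le\overline x$. All new values thus lie in $[(\underline x+c)/2,(c+\overline x)/2]$. $\square$

## 4 A Necessary and Sufficient Condition

An attack can prevent consensus by making some agents believe that all initial values might be 0, while others believe that all might be 1. In the next definition, $A$ describes the true attack and $A_a$ describes an attack on a system whose initial values all equal $a$. The agents of $S_a$ cannot tell these two situations apart.

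**Definition 4.1 (Separating sequences).** A *configuration* is a tuple $(A,A_0,A_1,S_0,S_1)$ of subsets of $\mathcal V$ such that:

- $|A|,|A_0|,|A_1|\le f$;
- $S_0$ and $S_1$ are nonempty and disjoint;
- $S_a\cap(A\cup A_a)=\emptyset$ for $a=0,1$.

Put $T_a=S_a\cup(A\cap A_a)$. A *separating sequence* of length $L\le\infty$ is a sequence of configurations indexed by $-1\le k<L$ such that, for $0\le k<L$ and $a=0,1$,
$$\mathcal N^+(S_a(k))\subseteq T_a(k-1)\cup A(k)\cup A_a(k).\tag{2}$$
In the malicious case, we also require
$$\mathcal N^+(S_0(k))\cap\mathcal N^+(S_1(k))\subseteq A_0(k)\cup A_1(k)\cup\bigl(A_0(k-1)\cap A_1(k-1)\bigr).\tag{3}$$

**Theorem 4.1.** *Fix either the malicious or the Byzantine $f$-total M2 model, with cured agents allowed in round 0. Some protocol reaches resilient consensus on $\mathcal G$ if and only if:*

- **C1.** *$d_i\ge3f$ for all $i$.*
- **C2.** *$\mathcal G$ has no infinite separating sequence.*

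*In that case, Protocol E with $L_p=p$ reaches resilient consensus. Moreover, if C1 holds and there is no separating sequence of length $L$, then every phase of length at least $L$ reduces $\Delta$ by at least half.*

*Proof:* Both directions use one observation. Under C1, every set $\mathcal N_v^+$ contains a node outside $A(k)\cup A_a(k)\cup(A(k-1)\cap A_a(k-1))$. So if (2) holds and $S_a(k)\neq\emptyset$, then
$$S_a(k-1)\setminus\bigl(A(k)\cup A_a(k)\bigr)\ne\emptyset.\tag{4}$$

*Sufficiency.* Assume C1. Suppose that, in a phase of length $L$, agents $i_0,i_1\notin A(L-1)$ have explanations $F_0,F_1$ with disjoint value sets. We construct a separating sequence of length $L$. Let $A(t)$ be the true adversarial set, let $A_a(t)=F_a(t)\cap\mathcal V$, and let
$$S_a(t)=\{v\in(Y_a(t)\cap\mathcal V)\setminus A(t):\ \mu_v^a(t+1)=m_v(t+1)\}.$$
For $t=-1$, the record $m_v(0)$ means the value of $v$ at the start of the phase. The set $S_a(t)$ avoids $A(t)\cup A_a(t)$, and $S_0(t)\cap S_1(t)=\emptyset$ by Lemma 3.1.

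To verify (2), take $t\ge0$, $v\in S_a(t)$ and $w\in\mathcal N_v^+\setminus(A(t)\cup A_a(t))$. Comparing entry $w$ of the equal records $\mu^a_v(t+1)$ and $m_v(t+1)$ gives $\mu_w^a(t)=m_w(t)$. If this entry is $\bot$, then $w\in A(t-1)\cap A_a(t-1)$ by (P) and E2. Otherwise, $w\in S_a(t-1)$. Thus (2) holds. Since $i_a\in S_a(L-1)$, repeated use of (4) shows that all $S_a(t)$ are nonempty.

To verify (3) in the malicious case, take $v_a\in S_a(t)$ and $w\in\mathcal N^+_{v_0}\cap\mathcal N^+_{v_1}$ outside $A_0(t)\cup A_1(t)$. Since $w$ treats all receivers alike, entry $w$ is the same in $m_{v_0}(t+1)$ and $m_{v_1}(t+1)$. Hence $\mu^0_w(t)=\mu^1_w(t)$. Lemma 3.1 forces this entry to be $\bot$, so $w\in A_0(t-1)\cap A_1(t-1)$ by E2.

Prefixes of separating sequences are separating. The last assertion of the theorem therefore follows from Proposition 3.1.

There are at most $32^n$ configurations, so a separating sequence of length $32^n$ repeats one. As (2) and (3) involve only consecutive configurations, repeating the segment between the two occurrences yields an infinite separating sequence. Under C2, every sufficiently long phase thus halves $\Delta$. Together with Proposition 3.1, this proves resilient consensus.

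*Necessity.* C1 is necessary by Lemma 2.1. Assume C1, and take an infinite separating sequence and any protocol satisfying the safety condition. We build three executions.

- In $W_a$, for $a=0,1$, the adversarial sets are $A_a(k)$ and all initial values are $a$.
- In $W$, the adversarial sets are $A(k)$. The initial values are 1 on $S_1(-1)$ and 0 elsewhere.

In all three, the adversary blanks the memory of each occupied agent at the end of every round, including round $-1$. We maintain the invariant that each agent of $T_a(k-1)$ starts round $k$ with the same memory in $W$ and $W_a$. It holds for $k=0$.

Such an agent belongs to both or neither of $A(k-1)$ and $A_a(k-1)$. If it is occupied in neither execution in round $k$, it therefore has the same flag and sends the same message in both. By (2), this applies to every $w\in\mathcal N^+(S_a(k))$ outside $A(k)\cup A_a(k)$.

We choose the adversarial messages so that each agent of $S_a(k)$ receives the same messages in $W$ and $W_a$.

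In the Byzantine case, consider an edge $(w,v)$ with $v\in S_a(k)$. If $w$ is occupied in exactly one of $W$ and $W_a$, it copies its message from the other execution on this edge. If it is occupied in both, it is silent on this edge in both. These choices do not conflict, because $S_0(k)\cap S_1(k)=\emptyset$.

In the malicious case, fix $w$. Its broadcast must agree in $W$ and in those $W_a$ for which $w\in\mathcal N^+(S_a(k))$. In any two of these executions where $w$ is unoccupied, its broadcasts already agree. For the pair $W,W_a$, this was shown above. For the pair $W_0,W_1$, condition (3) shows that $w$ is cured with blank memory in both. Wherever $w$ is occupied among these executions, let it copy this common broadcast. If it is occupied in all of them, let it be silent.

By (2), $S_a(k)\subseteq T_a(k-1)$. The agents of $S_a(k)$ thus make the same update in $W$ and $W_a$. The agents of $A(k)\cap A_a(k)$ are blanked in both. This proves the invariant for round $k+1$.

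Finally, for each $k\ge0$ and each $a$, (4) gives an agent of $S_a(k-1)$ that is regular in round $k$ in both $W$ and $W_a$. Its value is $a$ by safety in $W_a$. Hence $\Delta(k)\ge1$ in $W$ for all $k$, and consensus fails. $\square$

The sufficiency proofs below use only (2). They therefore cover Byzantine agents, and malicious agents as a special case.

## 5 Conditions on Degree and Connectivity

### 5.1 Complete Graphs

**Proposition 5.1.** *On a complete graph under the $f$-total M2 model, resilient consensus against malicious or Byzantine agents is possible if and only if $n\ge3f+1$. In that case, each phase of Protocol E of length $L>\log_2(f+1)$ reduces $\Delta$ by at least half.*

*Proof:* Necessity follows from Lemma 2.1. In any configuration, $T_0\cap T_1=A\cap A_0\cap A_1$. Let $z(k)$ be the size of this set along a separating sequence of length $L$. Since $\mathcal N^+(S_a(k))=\mathcal V$, condition (2) for $a=0,1$ gives
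$$3f+1\le |A(k)\cup A_0(k)\cup A_1(k)|+z(k-1)\le3f-2z(k)+z(k-1).$$
Thus $2(z(k)+1)\le z(k-1)+1$, and so $2^L\le f+1$. Now apply Theorem 4.1. $\square$

The bound $\lceil7f/2\rceil+1$ of [5] is therefore not optimal for general algorithms. For $f=2$ and $n=7$, our phases have two rounds, which disagrees with the lower bound for two-round algorithms stated in [5, Theorem 2]. The argument there does not account for the second-round reports of agents that were cured in the first round.

### 5.2 Non-complete Graphs

**Theorem 5.1.** *Assume the $f$-total M2 model with malicious or Byzantine agents. If $d_i\ge3f$ for all $i$ and $\mathcal G$ is $(2f+1)$-connected, then Protocol E reaches resilient consensus. Each phase of length at least $2n$ reduces $\Delta$ by at least half. If $\mathcal G$ is undirected, both conditions are necessary for every protocol.*

We first bound how the sets in a separating sequence can grow. Put
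$$\delta_a(k)=|\partial S_a(k)\setminus A(k)|,\qquad \tau(k)=|T_0(k)|+|T_1(k)|,$$
and note that $2\le\tau(k)\le2n$.

**Lemma 5.1.** *In a separating sequence of length $L$, for $0\le k<L$ and $a=0,1$,*
$$|T_a(k)|\le|T_a(k-1)|+f-\delta_a(k).\tag{5}$$

*Proof:* The sets $S_a(k)$ and $\partial S_a(k)\setminus A(k)$ are disjoint and avoid $A(k)$. By (2), both lie in $T_a(k-1)\cup(A_a(k)\setminus A(k))$. Hence
$$|S_a(k)|+\delta_a(k)\le|T_a(k-1)|+f-|A(k)\cap A_a(k)|,$$
which is (5). $\square$

*Proof of Theorem 5.1:* We claim that $\delta_0+\delta_1\ge2f+1$ in every configuration. If neither $\mathcal N^+(S_a)$ equals $\mathcal V$, connectivity gives $\delta_0,\delta_1\ge f+1$. If, say, $\mathcal N^+(S_0)=\mathcal V$, then $S_1\subseteq\partial S_0\setminus A$, and the degree bound gives
$$\delta_0+\delta_1\ge|S_1|+\delta_1=|\mathcal N^+(S_1)\setminus A|\ge2f+1 .$$
By (5), $\tau$ decreases in every round. No separating sequence has length $2n$, and Theorem 4.1 applies.

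For necessity, the degree bound is Lemma 2.1. Suppose that it holds, but the undirected graph $\mathcal G$ is not $(2f+1)$-connected. Then $\mathcal V$ has a partition into $K_0,K_1,H_0,H_1$, where $|H_0|,|H_1|\le f$, and $K_0,K_1$ are nonempty with no edge between them. Define the following configurations.

| Round | $A=A_1$ | $A_0$ | $S_a$ |
|---|---|---|---|
| $k=-1$ | $\emptyset$ | $\emptyset$ | $K_a\cup H_a$ |
| $k\ge0$ even | $H_0$ | $H_1$ | $K_a$ |
| $k\ge1$ odd | $H_1$ | $H_0$ | $K_a$ |

For $k\ge0$, we have $A(k)\cup A_0(k)=A_0(k)\cup A_1(k)=H_0\cup H_1$. This gives (3), and also (2) for $a=0$. Condition (2) for $a=1$ holds because $A_0(k)\subseteq T_1(k-1)$. We have an infinite separating sequence, so consensus is impossible by Theorem 4.1. The resulting executions have no cured agents in round 0. $\square$

Compared with the static Byzantine condition in [8], mobility only replaces $n\ge3f+1$ by the requirement that every set $\mathcal N_i^+$ have at least $3f+1$ nodes. The advantage that broadcast communication gives against static faults [9] disappears.

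## 6 Conditions on Graph Robustness

### 6.1 Resilient Consensus Result

A robust directed graph need not be strongly connected, so Theorem 5.1 does not cover it. In particular, one of the sets $T_a$ may grow while the other shrinks. The following theorem is our main result.

**Theorem 6.1.** *Assume the $f$-total M2 model with malicious or Byzantine agents, and let $r,s\ge1$ be integers.*

*(a) If*
$$r\ge\tfrac32f+1\quad\text{and}\quad r+s\ge3f+1,\tag{6}$$
*then Protocol E reaches resilient consensus on every $(r,s)$-robust graph. Each phase of length at least $2n^2$ reduces $\Delta$ by at least half.*

*(b) If (6) fails, then for every $n\ge6f+1$ there is an $(r,s)$-robust graph with $n$ nodes on which no protocol reaches resilient consensus.*

The pairs $(\lceil3f/2\rceil+1,\lfloor3f/2\rfloor)$, $(2f+1,f)$ and $(3f,1)$ all satisfy (6). For the proof, we convert robustness into a statement about boundaries.

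**Lemma 6.1.** *Let $\mathcal G$ be $(r,s)$-robust with (6). Let $S_0,S_1$ be disjoint nonempty sets, and put $B_a=\partial S_a$. Then at least one of the following holds:*

1. $|B_0\cup B_1|\ge3f+1$;
2. $|B_0|+|B_1|\ge4f+1$;
3. $\max\{|B_0|,|B_1|\}\ge3f$.

*Proof:* Suppose that all three fail. Put $\rho=r-1$, so that $2\rho\ge3f$ and $s\ge3f-\rho$. Let $P_a=B_a\cap S_{1-a}$. We construct disjoint sets $V_0,V_1$, each containing an unexposed node, with fewer than $s$ exposed nodes in total. This contradicts robustness.

*Case 1: $|P_0|,|P_1|\le\rho$.* Let $e_a=\max\{|B_a|-\rho,0\}$ and $Q_a=B_a\setminus P_a$. Then $e_a\le|Q_a|$. The sets $P_0$, $P_1$ and $Q_0\cap Q_1$ are disjoint subsets of $B_0\cup B_1$, which has at most $3f\le2\rho$ elements. Therefore
$$|Q_0\cup Q_1|=|B_0|+|B_1|-|P_0|-|P_1|-|Q_0\cap Q_1|\ge|B_0|+|B_1|-2\rho .$$
Together with $e_a\le|Q_a|$, this gives $e_0+e_1\le|Q_0\cup Q_1|$. We can thus choose disjoint sets $D_a\subseteq Q_a$ with $|D_a|=e_a$, using the nodes outside $Q_0\cap Q_1$ first.

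The sets $V_a=S_a\cup D_a$ are disjoint. The neighbors of a node of $S_a$ outside $V_a$ lie in $B_a\setminus D_a$, which has at most $\rho$ elements. So no node of $S_a$ is exposed, and there are at most $e_0+e_1$ exposed nodes.

If both $e_a$ vanish, this number is 0. If exactly one is positive, it is at most $3f-1-\rho$. If both are positive, it is at most $4f-2\rho\le3f-1-\rho$, since $\rho>f$. In each case it is less than $s$.

*Case 2: one of the sets, say $P_0$, has more than $\rho$ elements.* Choose $P\subset P_0$ with $|P|=\rho$, and let
$$V_0=\mathcal N^+(S_0)\setminus P,\qquad V_1=S_1\setminus V_0 .$$
The set $V_1$ contains $P$, so it is nonempty. We have
$$\partial V_1\subseteq B_1\cup(P_0\setminus P)\subseteq(B_0\cup B_1)\setminus P.$$
Hence $|\partial V_1|\le3f-\rho\le\rho$, and no node of $V_1$ is exposed. The neighbors of a node of $S_0$ outside $V_0$ lie in $P$, so no node of $S_0$ is exposed either. All exposed nodes thus belong to $B_0\setminus P$, which has at most $3f-1-\rho<s$ elements. $\square$

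*Proof of Theorem 6.1:* (a) Apply Lemma 6.1 to $S_0=\{i\}$ and $S_1=\mathcal V\setminus\{i\}$. Here $B_0=\mathcal N_i$ and $B_1\subseteq\{i\}$, so each alternative implies $d_i\ge3f$. Thus C1 holds.

Now take a separating sequence and apply the lemma to $S_0(k),S_1(k)$, for $k\ge0$. The first two alternatives give $\delta_0(k)+\delta_1(k)\ge2f+1$. The third gives $\delta_a(k)\ge2f$ for some $a$. By (5), $\tau(k)\le\tau(k-1)$.

Call round $k$ *flat* if $\tau(k)=\tau(k-1)$. In a flat round, there is an index $a$ with $\delta_a(k)=2f$ and $\delta_{1-a}(k)=0$, and both inequalities (5) are equalities. Thus $|T_a|$ decreases by $f$ and $|T_{1-a}|$ increases by $f$.

We claim that the same set shrinks in two consecutive flat rounds. Otherwise, $T_a$ shrinks in a flat round $k$ and grows in the flat round $k+1$, so that
$$\delta_a(k)=2f,\qquad\delta_a(k+1)=0,\qquad|T_a(k+1)|=|T_a(k)|+f .$$
By (2), $S_a(k+1)\subseteq T_a(k)$, and by definition $|T_a(k+1)|\le|S_a(k+1)|+f$. It follows that
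$$S_a(k+1)=T_a(k)=S_a(k)\cup\bigl(A(k)\cap A_a(k)\bigr).$$
Hence all $2f$ nodes of $\partial S_a(k)\setminus A(k)$ belong to $\partial S_a(k+1)$. At most $f$ of them are in $A(k+1)$, so $\delta_a(k+1)\ge f>0$. This contradiction proves the claim.

Since $1\le|T_a|\le n$, a run of consecutive flat rounds has length at most $n-1$. At most $2n-2$ rounds are not flat. The length of the sequence is therefore at most
$$(2n-2)+(2n-1)(n-1)<2n^2,$$
and Theorem 4.1 gives (a).

(b) By Lemma 2.1, it suffices to find an $(r,s)$-robust graph with a node of degree $3f-1$.

Suppose first that $r<3f/2+1$, that is, $r\le\lceil3f/2\rceil$. Fix a set $H$ of $3f$ nodes and let $\mathcal N_i=H\setminus\{i\}$ for all $i$. Of any two disjoint sets, one contains at most $\lfloor3f/2\rfloor$ nodes of $H$, and all its nodes are exposed. The graph is thus $(r,s)$-robust, and the nodes of $H$ have degree $3f-1$.

Suppose next that $r+s\le3f$. Take a clique on the nodes $1,\dots,n-1$ and join node $n$ to exactly $3f-1$ of them. Of any two disjoint sets, one contains at most half of the clique. Each clique node in this set has at least $(n-1)/2\ge r$ neighbors outside it and is exposed.

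If this set has an unexposed node, that node is $n$. It then has at least $3f-1-(r-1)\ge s$ neighbors inside the set, all of them exposed. This graph is therefore $(r,s)$-robust as well. $\square$

### 6.2 Discussion

Table 1 compares the sufficient conditions under M2.

**Table 1. Networks for resilient consensus under the M2 model**

| Result | Adversary | Data sent | Network condition |
|---|---|---|---|
| [5] | Byzantine | Vector of values | Complete, $n\ge\lceil7f/2\rceil+1$ |
| Proposition 5.1 | Byzantine | Records | Complete, $n\ge3f+1$ |
| [1, Theorem 4.1] | Malicious | One value | $d_i\ge3f+1+n/2$ |
| Theorem 5.1 | Byzantine | Records | $d_i\ge3f$, $(2f+1)$-connected |
| [1, Theorem 6.1] | Malicious | One value | $(4f+1,2f+1)$-robust |
| Theorem 6.1 | Byzantine | Records | $(\lceil3f/2\rceil+1,\lfloor3f/2\rfloor)$-robust |

**Meaning of optimality.** Theorem 6.1 gives the best guarantee that can be expressed by $(r,s)$-robustness alone. An individual graph can admit consensus with far less robustness. For example, two cliques of $3f+1$ nodes joined by $2f+1$ disjoint undirected edges satisfy Theorem 5.1, yet this graph is not even 2-robust.

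**Cost of the protocol.** If $n$ is known, the phases can have a fixed length $L$, namely $2n$ in Theorem 5.1 and $2n^2$ in Theorem 6.1. Then
$$\Delta(k)\le2^{-\lfloor k/L\rfloor}\Delta(0).$$
The agents can also reject records with labels outside $\mathcal V$, so that a message contains $O(n^L)$ real numbers. Both this size and the search in (1) are exponential in $L$.

**The need for more than one value.** Consider protocols in which cured agents are silent, regular agents send only their values, and a regular agent's update depends only on its own value and the current messages. Protocol 2 of [1] is of this kind. With cured agents allowed in round 0, no such protocol covers the region (6).

To see this, take disjoint cliques $K_0,K_1$ of $6f$ nodes each, and disjoint sets $H_0,H_1,H_2\subset K_1$ of $f$ nodes each. Add all edges from $H_0\cup H_1\cup H_2$ to $K_0$. This graph is $3f$-robust. Indeed, every node of a set contained in $K_0$ has at least $3f$ neighbors outside it. If two disjoint sets both meet $K_1$, then one contains at most half of $K_1$, and its nodes in $K_1$ are exposed.

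Give $K_a$ the initial value $a$. From round $-1$ on, let the adversary alternate between $H_0$ and $H_1$, broadcasting 0. The agents of $K_1$ never hear from $K_0$, so safety keeps their regular values at 1. An agent of $K_0$ observes $f$ silent neighbors, the value 1 from $H_2$, and 0 from everyone else. The same observation arises when all initial values are 0 and the adversary has just moved from the silent set to $H_2$. Safety therefore keeps $K_0$ at 0 forever.

## 7 Conclusion

For deterministic protocols in Garay's mobile model, we have determined which robustness parameters guarantee resilient consensus and which undirected graphs admit it. Both answers are the same for malicious and Byzantine agents. They follow from one condition on directed graphs, and one protocol attains them.

The main remaining question is whether these thresholds can be attained with polynomial communication and computation. It would also be useful to know how the region (6) changes when cured agents are given several rounds to regain a safe value.
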